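# A Determinant Formula for the Error of CAVI for Bayesian PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian principal component analysis (BPCA) is usually fitted by coordinate ascent variational inference (CAVI). Datta, Gagnon and Maire showed that with one component CAVI contains the power iteration. They also showed that the Kullback–Leibler (KL) divergence between the mean-field family and the posterior attains a minimum $M$. We ask how large $M$ is, and whether it can be read from the convergence rates of the algorithm. Firstly, for $k$ well-separated components above an explicit threshold, we prove that $M$ equals $k\log2-\frac12\log\det(I-J)$, up to two explicit corrections and a vanishing error. Here $J$ is the Jacobian of a CAVI sweep at the optimum. The result is uniform in the dimension, and includes the regime where $M$ is proportional to the sample size and CAVI misestimates the signal at leading order. Secondly, for every data set and every $k$, we determine $M$ to within $k^2$ times a logarithm. It follows that the determinant always bounds $M$ to this precision, and that the threshold is sharp.

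## 1 Introduction

### 1.1 Bayesian principal component analysis

Probabilistic PCA (Tipping and Bishop, 1999) models an $n\times d$ data matrix as
$$X=ZW'+\tau_0^{-1/2}E,$$
where $Z\in\mathbb R^{n\times k}$ and $E$ have independent standard normal entries. In BPCA (Bishop, 1999), the rows of $W\in\mathbb R^{d\times k}$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors, with $\Lambda$ diagonal. As in Datta et al. (2025), $\tau_0$ is known, $X$ has full rank and $n\ge d$. We take $k<d$.

The reason to use BPCA is its posterior $\pi$, but CAVI returns a product distribution $q_Wq_Z$. Datta et al. (2025) study how fast the algorithm converges. For $k=1$, they show that the directions of the means follow the power iteration. They also prove that
$$M=\inf \mathrm{KL}(q_Wq_Z\,\|\,\pi)$$
is attained, without evaluating it. This number is the error of the best possible output of CAVI. It is also the amount by which the optimal evidence lower bound (ELBO) misses the log-evidence.

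*How large is $M$, and can it be read from the rates at which CAVI converges?*

For a Gaussian target with two blocks, a direct calculation gives $M=-\frac12\log\det(I-J)$. The BPCA posterior has quartic interactions and a non-identifiable likelihood. When $d$ is proportional to $n$, it also disagrees with CAVI about the size of the signal. We show that the Gaussian formula nevertheless holds up to explicit corrections, and we locate the point where it fails.

### 1.2 Contributions and organization of the paper

Section 2 recalls CAVI and its global optimum, which was found by Nakajima et al. (2013). The difficulty in computing $M$ therefore lies in the evidence.

In regular models of fixed dimension, the gap between evidence and ELBO is governed by information matrices (Zhang and Yang, 2023), as is the rate of EM (Dempster et al., 1977). Related ideas underlie linear response (Giordano et al., 2015) and the link between speed and accuracy for Gaussian targets in Goplerud et al. (2024). For singular models of fixed dimension, the evidence has been studied on the $\log n$ scale, by Bhattacharya et al. (2020) in connection with mean-field inference and by Drton et al. (2026) for probabilistic PCA. Minka (2000) and Hoyle (2008) approximate the evidence of PCA models without error bounds.

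In high dimension, naive mean-field inference is known to be inaccurate in low-rank models (Fan et al., 2021). Spherical integrals give free energies of such models up to $o(nk)$ (Guionnet and Maïda, 2005; Guionnet and Husson, 2022; Husson and Ko, 2022). The closest fine-scale result is that of Yun and Dudeja (2025). They approximate a Gibbs distribution on orthonormal frames by treating the coordinates outside the leading eigenspace as Gaussian, and we use the same splitting. To our knowledge, $M$ has not previously been computed to vanishing error or related to $J$ in high dimension.

*Our contributions are the following.*

- In Section 3, we give $M$ for $k=1$ in terms of the rates of the power iteration (Theorem 1).
- In Section 4, we find coordinates in which the ELBO and the log-posterior share one potential. This gives exact expressions for $M$ and $\det(I-J)$, and then the determinant formula for any fixed $k$ (Theorem 2).
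- We then remove all assumptions on the spectrum, the prior and $k$, at the price of a logarithmic error (Theorem 3). In the spiked model, this gives a closed form for $\lim M/n$ and a sharp threshold for its validity (Corollary 2).

## 2 Variational inference and CAVI

We replace $(X,W,\Lambda)$ by $(\sqrt{\tau_0}X,\sqrt{\tau_0}W,\Lambda/\tau_0)$, rotate $\mathbb R^d$ and reorder the components. This changes neither $M$ nor the spectrum of $J$. We may thus assume
$$\tau_0=1,\qquad A:=X'X=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d),\qquad\Lambda=\operatorname{diag}(\alpha_1\le\dots\le\alpha_k).$$
Put $\nu=n-d$ and $A_1=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

The variational factors are $q_W=\mathcal N(\mu_W,I_d\otimes\Sigma_W)$ and $q_Z=\mathcal N(\mu_Z,I_n\otimes\Sigma_Z)$. A sweep of CAVI consists of the updates
$$\begin{aligned}\Sigma_Z&=(I+\mu_W'\mu_W+d\Sigma_W)^{-1},&\mu_Z&=X\mu_W\Sigma_Z,\\ \Sigma_W&=(\Lambda+\mu_Z'\mu_Z+n\Sigma_Z)^{-1},&\mu_W&=X'\mu_Z\Sigma_W.\end{aligned}\tag{1}$$

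Let $\mathcal Z=p(X)/p(X\mid W=0)$. Let $\mathcal L(\mu_W,\Sigma_W)$ be the ELBO maximized over $q_Z$, minus $\log p(X\mid W=0)$. Gaussian integration in $Z$ gives
$$\mathcal Z=\frac{(\det\Lambda)^{d/2}}{(2\pi)^{dk/2}}\int e^{F(W,W'W)/2}\,\mathrm dW,\qquad 2\mathcal L(\mu,\Sigma)=F(\mu,\mu'\mu+d\Sigma)+d\log\det(e\Lambda\Sigma),\tag{2}$$
where
$$F(\mu,\Gamma)=\operatorname{tr}\big(\mu'A\mu(I+\Gamma)^{-1}\big)-n\log\det(I+\Gamma)-\operatorname{tr}(\Lambda\Gamma).$$
Thus $M=\log\mathcal Z-\max\mathcal L$.

For $s>0$, the function $u_j(t;s)=st+\alpha_j/t-\nu\log t$ of $t>0$ is minimized at
$$c_j(s)=\frac{\nu+\sqrt{\nu^2+4\alpha_js}}{2s}.$$
Define
$$\phi_j(s)=s+\alpha_j+d\log(\alpha_j/s)-\min_{t>0}u_j(t;s),\qquad\text{so that}\qquad\phi_j'(s)=1-c_j(s)-d/s.$$
The function $\phi_j$ is strictly convex. The next result is the solution of Nakajima et al. (2013), in a dual form. Appendix A contains a short proof.

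**Proposition 1.** *Let $s_j$ minimize $\phi_j$ on $[\lambda_j,\infty)$. Then $2\max\mathcal L=\sum_{j\le k}\phi_j(s_j)$. An optimum $q^*$ is given by*
$$\Sigma_Z^*=\operatorname{diag}\big(c_j(s_j)\big),\qquad\Sigma_W^*=\operatorname{diag}\Big(\frac1{s_jc_j(s_j)}\Big),\qquad(\mu_W^*)_{mj}=\mathbf 1_{m=j}\sqrt{\frac{\phi_j'(s_j)}{c_j(s_j)}}.$$

Let $J$ be the Jacobian of the sweep (1) at $(\mu_W^*,\Sigma_W^*)$. For $j\le k$, we write
$$c_j=c_j(\lambda_j),\qquad r_j=\sqrt{\nu^2+4\alpha_j\lambda_j},\qquad\rho_{mj}=\frac{\lambda_m}{\lambda_j},\qquad N=r_1,$$
and, when $\lambda_k>\lambda_{k+1}$,
$$y_j=1-c_j-\frac d{\lambda_j},\qquad h_j=y_j-\frac1{\lambda_j}\sum_{m>k}\frac{\rho_{mj}}{1-\rho_{mj}}.$$

The number $N\ge n-d$ acts as a sample size. If $y_j>0$, then $s_j=\lambda_j$, and the CAVI estimate $\mu_Z^*(\mu_W^*)'$ multiplies the $j$th singular value of $X$ by $y_j$. We will see that $h_j$ is the corresponding factor for the exact posterior. We will often use
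$$\lambda_jc_j=(r_j+\nu)/2,\qquad\alpha_j/c_j=(r_j-\nu)/2.\tag{3}$$

## 3 Theoretical analysis of the error for $k=1$

Datta et al. (2025) split the dynamics into a directional part and a scaling part. The error splits in the same way.

**Theorem 1.** *Let $k=1$ and $\varepsilon\in(0,1)$. Suppose that $\lambda_2\le(1-\varepsilon)\lambda_1$, $h_1\ge\varepsilon$ and $\lambda_1\le N^{1/\varepsilon}$. Then, as $N\to\infty$,*
$$M=\log2-\frac12\sum_{m=2}^d\log\Big(1-\frac{\lambda_m}{\lambda_1}\Big)-\frac12\log\frac{2r_1y_1}{\lambda_1}+\frac12\log\frac{y_1}{h_1}+O\Big(\frac{\log^3N}{\sqrt N}\Big),$$
*with a constant depending only on $\varepsilon$.*

The proof is in Appendix C. The term $\log2$ accounts for the two signs of the component. The ratios $\lambda_m/\lambda_1$ are the rates of the power iteration, so the sum involves neither the prior nor the noise level. The quantity $2r_1y_1/\lambda_1$ is the factor of $\det(I-J)$ that comes from the two scaling variables.

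The slowest rate governs the speed of CAVI, whereas all the rates contribute to its error. In particular, the power iteration can be fast while $M$ is of order $d$.

The experiment of Datta et al. (2025) has $n=100$ and $d=10$, with $\alpha_1=0.01$ and $\lambda_1=109845.3$ in our units. Proposition 1 gives $\Sigma_Z^*\approx9.1845\times10^{-4}$, which is the value they observe. The main terms of Theorem 1 sum to about $3.8$, of which $3.1$ comes from the scaling variables.

## 4 Theoretical analysis of the error in the general case

### 4.1 On two exact identities

For an invertible $k\times k$ matrix $g$ and a matrix $G=(G_{mj})_{j\le k<m\le d}$, consider the change of variables
$$W=\begin{pmatrix}H^{1/2}\\G\end{pmatrix}(g')^{-1},\qquad H=I-gg'-G'G\succ0.\tag{4}$$
In these coordinates, both the posterior and the ELBO are governed by $U(g)+Q(G)$, where
$$U(g)=\operatorname{tr}(g'A_1g)+\operatorname{tr}\big(\Lambda(g'g)^{-1}\big)-2\nu\log|\det g|,\qquad Q(G)=\sum_{j\le k<m}(\lambda_j-\lambda_m)G_{mj}^2.$$
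The high-dimensional part $Q$ is exactly quadratic. This is why a Gaussian formula can hold.

Put $U_*=\sum_ju_j(c_j;\lambda_j)$ and
$$K=(2\pi)^{-k^2/2}\int e^{-(U(g)-U_*)/2}|\det g|^{-k}\,\mathrm dg.$$
Under $\mathbb P$, let $g$ have density proportional to this integrand. Independently, let the $G_{mj}$ be independent $\mathcal N(0,(\lambda_j-\lambda_m)^{-1})$ variables. Set $w=(\det H)^{-1/2}$ if $H\succ0$, and $w=0$ otherwise.

**Proposition 2.** *Suppose that $\lambda_k>\lambda_{k+1}$ and that all $y_j$ are positive. Then the posterior of $(g,G)$ has density $w/\mathbb Ew$ with respect to $\mathbb P$, and*
$$e^M=K\,(\det A_1)^{k/2}\prod_{j\le k<m}(1-\rho_{mj})^{-1/2}\;\mathbb Ew,\tag{5}$$
$$\det(I-J)=\prod_{j\le k}\prod_{m>j}(1-\rho_{mj})\;\prod_{j\le k}\frac{2r_jy_j}{\lambda_j}\;\prod_{i<j\le k}\frac{\alpha_j-\alpha_i}{\lambda_j}.\tag{6}$$

The proof is in Appendix B.

### 4.2 On the determinant formula

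Rotations of the latent space are constrained only by the prior, so they need not concentrate. We account for them by an integral over the orthogonal group $\mathbb O_k$, with Haar probability measure $\mathrm dR$. For $a\in\mathbb R^k$ nonincreasing and $b\in\mathbb R^k$ nondecreasing, let
$$\mathcal E_{a,b}(R)=\sum_{i,j}a_ib_jR_{ij}^2-\sum_ja_jb_j,\qquad\mathcal I(a,b)=\int_{\mathbb O_k}e^{-\mathcal E_{a,b}(R)/2}\,\mathrm dR.$$
The ratio of this integral to its Laplace approximation is
$$\mathcal B(a,b)=\frac{v_k\,\mathcal I(a,b)}{2^k(2\pi)^{k(k-1)/4}}\prod_{i<j}\sqrt{(a_i-a_j)(b_j-b_i)},$$
where $v_k$ is the product of the areas of the unit spheres of $\mathbb R^1,\dots,\mathbb R^k$. Write $\mathcal B_*=\mathcal B\big((1/c_j)_j,(\alpha_j)_j\big)$. For $k=1$, we have $\mathcal B_*=1$.

**Assumption 1.** *For some $\varepsilon\in(0,1)$ and all $j\le k$, we have $\lambda_j-\lambda_{j+1}\ge\varepsilon\lambda_1$ and $h_j\ge\varepsilon$. Moreover, $\alpha_1\ge\varepsilon\alpha_k$ and $\lambda_1\le N^{1/\varepsilon}$.*

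This assumption can be checked from the spectrum of the data. It involves no sampling model and no further restriction on $d/n$.

**Theorem 2 (Determinant formula).** *Under Assumption 1, the following hold as $N\to\infty$, with constants depending only on $k$ and $\varepsilon$.*

*(i) We have*
$$M=k\log2-\frac12\log\det(I-J)+\frac12\sum_{j\le k}\log\frac{y_j}{h_j}+\log\mathcal B_*+O\Big(\frac{\log^3N}{\sqrt N}\Big).\tag{7}$$
*If some $\alpha_j$ coincide, the factors $\alpha_j-\alpha_i$ are first cancelled between $\det(I-J)$ and $\mathcal B_*^2$.*

*(ii) If $\alpha_{j+1}-\alpha_j\ge\varepsilon\alpha_k$ for $j<k$ and $\alpha_1\ge\varepsilon c_1$, then $\log\mathcal B_*=O(c_1/\alpha_1)$. In particular,*
$$M=-\tfrac12\log\det(I-J)+O(1).$$

*(iii) For $j\le k$, the posterior mean of $ZW'$ multiplies the $j$th singular value of $X$ by $h_j+O(N^{-1/2}\log N)$.*

The proof is in Appendix C. By (iii), the ratio $y_j/h_j$ in (7) is the factor by which CAVI overstates the $j$th component. Adding (7) to the optimal ELBO gives the log-evidence with vanishing error. For fixed $d$ and $\Lambda$, and $\lambda_1$ of order $n$, the formula gives $M=\frac{k(k-1)}4\log n+O(1)$.

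### 4.3 On arbitrary data and the sharpness of the threshold

Define the convex functions
$$\Phi_j(s)=\phi_j(s)-\sum_{m>k}\log(1-\lambda_m/s),\qquad s\ge\lambda_j,$$
with value $+\infty$ if $s=\lambda_{k+1}$. Let $L=2+n+\lambda_1+\alpha_k+1/\alpha_1$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $k<d\le n$, all $X$ and all $\Lambda$,*
$$\Big|M-\frac12\sum_{j\le k}\Big(\min_{s\ge\lambda_j}\Phi_j(s)-\min_{s\ge\lambda_j}\phi_j(s)\Big)\Big|\le Ck^2\log L.$$

The ELBO and the evidence thus solve the same scalar problems, except that the evidence has an additional logarithmic barrier. When $\lambda_k>\lambda_{k+1}$, we have $\Phi_j'(\lambda_j)=h_j$. Both minima then lie at $\lambda_j$ exactly when $h_j\ge0$.

**Corollary 1.** *For all $k<d\le n$, all $X$ and all $\Lambda$,*
$$M\le-\tfrac12\log\det(I-J)+Ck^2\log L.$$

**Corollary 2 (Spiked model).** *Fix $k$ and $\ell_1\ge\dots\ge\ell_k\ge0$. Let the observations be independent centered normal vectors whose covariance has eigenvalues $1+\ell_1,\dots,1+\ell_k,1,\dots,1$. Suppose that $d/n\to\gamma\in(0,1)$. Let either $\alpha_j=a_jn$ with fixed $a_j>0$, or $\Lambda$ be fixed and $a_j=0$. Put $\bar\ell_j=\max(\ell_j,\sqrt\gamma)$ and*
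$$\chi(\ell)=\log\Big(1+\frac\gamma\ell\Big)+\gamma\log\Big(1+\frac1\ell\Big)-\frac\gamma\ell>0.$$
*Then $M/n$ converges almost surely. The limit equals $\frac12\sum_j\chi(\bar\ell_j)$ if $a_j\le\bar\ell_j$ for all $j$, and is strictly smaller otherwise.*

*If $\ell_1>\dots>\ell_k>\max(\sqrt\gamma,a_k)$, then almost surely Assumption 1 holds for a fixed $\varepsilon$ and all large $n$, and*
$$y_j-h_j\to\frac{\gamma}{(1+\ell_j)(\ell_j+\gamma)}.$$

The proofs are in Appendix D.

For a fixed prior and distinct spikes, Theorem 2 therefore applies whenever the $k$ spikes separate from the bulk of the spectrum. The same is true for the prior $a_j=\gamma/\ell_j$, which matches the size of the signal. In both cases $M$ is of order $n$, and CAVI and the posterior differ by a constant factor on each component.

The positivity of $h_j$ cannot be dropped. Take distinct $\ell_j>\sqrt\gamma$ and distinct $a_j$, with $a_k$ slightly larger than $\ell_k$. The $y_j$ still have positive limits, so (6) gives $-\frac1{2n}\log\det(I-J)\to\frac12\sum_j\chi(\ell_j)$. By Corollary 2, the determinant now overestimates $M$ by an amount of order $n$.

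## 5 Limitations and broader impact

The results concern the global mean-field optimum, so $M$ is a lower bound on the error of any run of CAVI. The noise level and the prior are not learned. Theorem 2 keeps $k$ fixed and excludes the critical window where some $h_j$ tends to zero. Theorem 3 covers these cases with less precision, and its error term is too large to be useful when $k$ is comparable to $d$.

The ELBO is often used to choose $k$. Corollary 2 shows that, with a fixed prior in high dimension, it charges each component an amount of order $n$ that the evidence does not. Theorems 2 and 3 compute this charge from the singular values of the data.

## A Details of the mean-field optimum

The lemmas used below are collected in Appendix E.

**Proof of Proposition 1.** Let $\Gamma=\mu'\mu+d\Sigma$, and let $t_1\le\dots\le t_k$ be the eigenvalues of $(I+\Gamma)^{-1}$. Put
$$Y=\mu(I+\Gamma)^{-1/2},\qquad T=d(I+\Gamma)^{-1/2}\Sigma(I+\Gamma)^{-1/2}.$$
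Then $Y'Y+T$ has eigenvalues $1-t_j$, and
$$2\mathcal L=\operatorname{tr}(Y'AY)+\nu\sum_j\log t_j-\operatorname{tr}(\Lambda\Gamma)+d\log\det(e\Lambda T/d).$$

Let $\kappa_1\ge\dots\ge\kappa_k$ be the eigenvalues of $Y'Y$. The trace rearrangement inequalities give
$$\operatorname{tr}(Y'AY)\le\sum_js_j\kappa_j,\qquad\operatorname{tr}(\Lambda\Gamma)\ge\sum_j\alpha_j(1/t_j-1).$$
Take $S=\operatorname{diag}(s_j)$ and $R$ as in Lemma 3. Since $1+\log x\le x$,
$$d\log\det(eT/d)+d\log\det S\le\operatorname{tr}(RSR'T)\le\sum_js_j(1-t_j-\kappa_j).$$
Adding these bounds gives
$$2\mathcal L\le\sum_j\big[s_j+\alpha_j+d\log(\alpha_j/s_j)-u_j(t_j;s_j)\big]\le\sum_j\phi_j(s_j).$$

At the stated parameters, $t_j=c_j(s_j)$ up to order, $T=dS^{-1}$ and $Y_{jj}^2=\phi_j'(s_j)\ge0$. Substitution gives equality, because $(s_j-\lambda_j)\phi_j'(s_j)=0$. ∎

## B Details of the exact identities

**Proof of Proposition 2.** *The posterior.* Under (4), we have $I+W'W=(g'g)^{-1}$, and $Wg'$ has blocks $H^{1/2}$ and $G$. Hence
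$$F(W,W'W)=\operatorname{tr}(A_1+\Lambda)-U(g)-Q(G)+2d\log|\det g|.$$
By Lemma 1(b),
$$e^{F/2}\,\mathrm dW=e^{\operatorname{tr}(A_1+\Lambda)/2}\;e^{-U(g)/2}|\det g|^{-k}\;e^{-Q(G)/2}\;w\;\mathrm dg\,\mathrm dG.$$
This identifies the posterior. Integrating gives
$$\mathcal Z=(\det\Lambda)^{d/2}e^{(\operatorname{tr}(A_1+\Lambda)-U_*)/2}\,K\prod_{j\le k<m}(\lambda_j-\lambda_m)^{-1/2}\,\mathbb Ew.$$
Proposition 1 gives $2\max\mathcal L=\operatorname{tr}(A_1+\Lambda)-U_*+d\log\det(\Lambda A_1^{-1})$, and (5) follows.

*The Jacobian.* Let $\Psi_{11},\Psi_{12},\Psi_{21},\Psi_{22}$ be the blocks of the Hessian of $\mathrm{KL}(q_Wq_Z\|\pi)$ at $q^*$, with index 1 for $q_W$. When $q_Z=q_Z^*$, the objective is $\mathrm{KL}(q_W\|q_W^*)$ plus a constant. So $\Psi_{11}$ is the Fisher information of $q_W^*$, and similarly for $\Psi_{22}$. Differentiating the two block optimality conditions gives
$$J=\Psi_{11}^{-1}\Psi_{12}\Psi_{22}^{-1}\Psi_{21},\qquad I-J=\Psi_{11}^{-1}\nabla^2(-\mathcal L).\tag{8}$$
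These identities hold for arbitrary data.

We evaluate the two determinants in the coordinates $(g,G,D)$ of Lemma 1(c), with $V=d\Sigma_W$. In these coordinates, (2) becomes
$$2\mathcal L=\operatorname{tr}(A_1+\Lambda)-U(g)-Q(G)-\operatorname{tr}(A_1D)+d\log\det(e\Lambda D/d).$$
The optimum is $g_*=\operatorname{diag}(\sqrt{c_j})$, $G=0$, $D=dA_1^{-1}$, where $H=\operatorname{diag}(y_j)$.

Expanding the inverse and the determinant in $U$, and using (3), we get
$$U(g_*+\Delta)-U_*=\sum_{i,j}\Big[\Big(\lambda_i+\frac{\alpha_i}{c_ic_j}\Big)\Delta_{ij}^2+\frac{r_i}{\sqrt{c_ic_j}}\Delta_{ij}\Delta_{ji}\Big]+O(\|\Delta\|^3).$$
The coefficient of $\Delta_{jj}^2$ is $2r_j/c_j$. By (3),
$$(r_i+r_j)/2=\lambda_ic_i+\alpha_j/c_j=\lambda_jc_j+\alpha_i/c_i.$$
The block of $(\Delta_{ij},\Delta_{ji})$ therefore has determinant
$$\Big(\lambda_i+\frac{\alpha_i}{c_ic_j}\Big)\Big(\lambda_j+\frac{\alpha_j}{c_ic_j}\Big)-\frac{(\lambda_ic_i+\alpha_j/c_j)(\lambda_jc_j+\alpha_i/c_i)}{c_ic_j}=\frac{(\lambda_i-\lambda_j)(\alpha_j-\alpha_i)}{c_ic_j}.$$
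The Hessian in $D$ is the form $\frac d2\operatorname{tr}((D^{-1}\dot D)^2)$. Its determinant is $\omega(\det D)^{-k-1}$, with $\omega$ depending only on $d$ and $k$. Thus
$$\det\nabla^2(-\mathcal L)=\omega(\det D)^{-k-1}\prod_j\frac{2r_j}{c_j^k}\prod_{i<j\le k}(\lambda_i-\lambda_j)(\alpha_j-\alpha_i)\prod_{j\le k<m}(\lambda_j-\lambda_m).$$

In the coordinates $(\mu,V)$, the Fisher form is
$$\operatorname{tr}(\dot\mu\Sigma_W^{-1}\dot\mu')+\tfrac d2\operatorname{tr}((V^{-1}\dot V)^2),$$
with determinant $\omega(\det\Sigma_W)^{-d}(\det V)^{-k-1}$. At the optimum, $\det\Sigma_W=\prod_j(\lambda_jc_j)^{-1}$ and $\det V=\det D/\prod_jc_j$. The squared Jacobian from Lemma 1(c) is $\prod_jc_j^{-(d+2k+1)}y_j^{-1}$. In the coordinates $(g,G,D)$, we obtain
$$\det\Psi_{11}=\omega(\det D)^{-k-1}\prod_j\frac{\lambda_j^d}{c_j^ky_j}.$$
The ratio of the two determinants is (6). ∎

## C Details of the determinant formula

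Theorem 1 follows from (6) and the case $k=1$ of Theorem 2.

**Proof of Theorem 2.** Constants, including those implied by $\asymp$, depend only on $k$ and $\varepsilon$. Put $\eta=N^{-1/2}\log N$. We call a quantity *negligible* if it is at most $Ce^{-(\log N)^2/C}$. Multiplication by a fixed power of $N$ preserves this property.

Assumption 1 and (3) give
$$\lambda_j\asymp\lambda_1,\qquad r_j\asymp\lambda_jc_j\asymp N,\qquad\alpha_j/c_j\le CN,\qquad c_j\asymp c_1\ge N^{-C}.$$
Since $y_j>0$, we have $c_j<1$ and $d<\lambda_j$. In particular $\lambda_j\ge N/C$. The function $\sqrt s\,c_j(s)$ is nonincreasing in $s$ and increasing in $\alpha_j$, so
$$c_{j+1}/c_j\ge\sqrt{\lambda_j/\lambda_{j+1}}\ge1+\varepsilon/2.\tag{9}$$
Below, $\lambda$, $\alpha$, $c$ and $t$ denote vectors indexed by $j\le k$.

*Step 1: the integral $K$.* Write $g=P\operatorname{diag}(\sqrt{t_j})R$, with $P,R\in\mathbb O_k$ and $t_1<\dots<t_k$. The Jacobian of the singular value decomposition (Muirhead, 1982, Chapters 2 and 3) is
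$$\mathrm dg=4^{-k}v_k^2\prod_{i<j}(t_j-t_i)\prod_jt_j^{-1/2}\,\mathrm dt\,\mathrm dP\,\mathrm dR.$$
With $t_j=c_je^{x_j}$, we have
$$U(g)-U_*=\sum_j\psi_j(x_j)+\mathcal E_{\lambda,t}(P)+\mathcal E_{1/t,\alpha}(R),\tag{10}$$
where
$$\psi_j(x)=\lambda_jc_j(e^x-1-x)+(\alpha_j/c_j)(e^{-x}-1+x).$$
Consequently,
$$K=\frac{v_k^2}{4^k(2\pi)^{k^2/2}}\int_{t_1<\dots<t_k}\prod_{i<j}\frac{t_j-t_i}{\sqrt{t_it_j}}\;e^{-\sum_j\psi_j(x_j)/2}\,\mathcal I(\lambda,t)\,\mathcal I(1/t,\alpha)\,\mathrm dx.$$

We have $\psi_j(x)\ge r_j\min(x^2,|x|)/3$ and $\mathcal I\le1$, and the product over $i<j$ is at most $Ce^{C\|x\|}$. The region $\|x\|_\infty>\eta$ thus makes a negligible contribution.

On the cube $\|x\|_\infty\le\eta$, we have $\psi_j(x_j)=r_jx_j^2/2+O(N\eta^3)$. By (9), the gaps of $t$ and $1/t$ equal those of $c$ and $1/c$ up to factors $1+O(\eta)$. Lemma 2(b) lets us replace $t$ by $c$ in both integrals $\mathcal I$, at the cost of a factor $1+O(\eta\log N)$. By Lemma 2(a), both integrals are at least $N^{-C}$. Hence
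$$K=\big(1+O(N\eta^3)\big)\frac{v_k^2}{4^k(2\pi)^{k^2/2}}\prod_j\sqrt{\frac{4\pi}{r_j}}\prod_{i<j}\frac{c_j-c_i}{\sqrt{c_ic_j}}\;\mathcal I(\lambda,c)\,\mathcal I(1/c,\alpha),$$
and in particular $K\ge N^{-C}$.

Lemma 2(c) gives $\mathcal B(\lambda,c)=1+O(1/N)$. Substituting the definition of $\mathcal B$ yields
$$K=\big(1+O(N\eta^3)\big)\,2^k\,\mathcal B_*\prod_j(2r_j)^{-1/2}\prod_{i<j}\big[(\lambda_i-\lambda_j)(\alpha_j-\alpha_i)\big]^{-1/2},\tag{11}$$
with the stated cancellation when some $\alpha_j$ coincide.

*Step 2: concentration of $H$.* By Step 1, $\mathbb P(\|x\|_\infty>\eta)$ is negligible. On the cube, Lemma 2(a) gives
$$\mathcal E_{\lambda,t}(P)\ge\frac NC\sum_{i\ne j}P_{ij}^2.$$
Since $K\ge N^{-C}$, the matrix $P$ lies within $O(\eta)$ of a diagonal sign matrix, outside an event of negligible probability. In that case $gg'=\operatorname{diag}(c_j)+O(\eta)$.

Each entry of $G'G$ is a sum of at most $d<\lambda_1$ independent variables with subexponential norms at most $C/\lambda_1$. By Bernstein's inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-\lambda_1\eta^2/C}$, which is negligible. The matrix $\mathbb E[G'G]$ is diagonal, and
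$$1-c_j-\sum_{m>k}\frac1{\lambda_j-\lambda_m}=h_j+\frac k{\lambda_j}.$$
There is thus an event $\mathcal G$, with $\mathbb P(\mathcal G^c)$ negligible, on which $H=\operatorname{diag}(h_j)+O(\eta)$.

*Step 3: the singularity of $w$.* In polar coordinates $g=\Theta^{1/2}R$, the measure $\mathrm dg$ is a constant times $(\det\Theta)^{-1/2}\mathrm d\Theta\,\mathrm dR$. By (10), the Lebesgue density of $\Theta=gg'$ is at most
$$CK^{-1}\prod_j(c_je^{x_j})^{-(k+1)/2}e^{-\psi_j(x_j)/2}\le N^C.$$
Given $G$, the matrix $H$ is a translate of $-\Theta$, and $H\preceq I$. Therefore
$$\mathbb E[w^{3/2}]\le N^C\int_{0\prec H\preceq I}(\det H)^{-3/4}\,\mathrm dH.$$
This matrix beta integral is finite because the exponent exceeds $-1$. By Hölder's inequality, $\mathbb E[w\mathbf 1_{\mathcal G^c}]$ is negligible. Since $\varepsilon\le h_j<1$, Step 2 gives
$$\mathbb Ew=(1+O(\eta))\prod_jh_j^{-1/2}.\tag{12}$$

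*Step 4: conclusion.* Insert (11) and (12) in (5), and compare with (6). The result is
$$e^M=\big(1+O(N\eta^3)\big)\,2^k\,\mathcal B_*\,\det(I-J)^{-1/2}\prod_j(y_j/h_j)^{1/2},$$
which is (i).

Part (ii) follows from (9), Lemma 2(c) and the bounds $\varepsilon\le h_j\le y_j<1$.

For (iii), the posterior mean of $ZW'$ is $X\,\mathbb E_\pi[W(I+W'W)^{-1}W']$. The expectation is diagonal, because the posterior of $W$ is invariant under sign changes of its rows. For $j\le k$, its $j$th entry is $\mathbb E[wH_{jj}]/\mathbb Ew$. By Steps 2 and 3, this equals $h_j+O(\eta)$. ∎

## D Details of the analysis for arbitrary data

Two devices in the next proof are borrowed from the study of spherical integrals (Guionnet and Husson, 2022; Husson and Ko, 2022). The upper bound separates the first $k$ rows. The lower bound conditions on successive columns and uses interlacing.

**Proof of Theorem 3.** All constants are absolute. Let $\sigma_j$ minimize $\Phi_j$ on $[\lambda_j,\infty)$. By Proposition 1, it suffices to prove that
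$$2\log\mathcal Z=\sum_j\Phi_j(\sigma_j)+O(k^2\log L).$$
The derivative
$$\Phi_j'(s)=1-c_j(s)-\frac ks-\sum_{m>k}\frac1{s-\lambda_m}$$
is positive at $s=10L$ and nonnegative at $\sigma_j$. Also, $c_j(s)\ge\sqrt{\alpha_j/s}$. Hence
$$\lambda_{k+1}<\sigma_j\le10L,\qquad\beta_j:=1-c_j(\sigma_j)\in\Big[\frac1{10L},\,1-\frac1{4L}\Big].$$
By (2) and Lemma 1(a),
$$\mathcal Z=\frac{(\det\Lambda)^{d/2}}{(2\pi)^{dk/2}}\int_{Y'Y\prec I}e^{[\operatorname{tr}(Y'AY)+f(Y'Y)]/2}\,\mathrm dY,\tag{13}$$
where
$$f(B)=(\nu-k-1)\log\det(I-B)-\operatorname{tr}\big(\Lambda((I-B)^{-1}-I)\big).$$

*Upper bound.* Let $t_1\le\dots\le t_k$ be the eigenvalues of $I-Y'Y$. The function $-u_j(t;\sigma_j)-(k+1)\log t$ is increasing for $t<1/(11L^2)$. Its maximum on $(0,1]$ is therefore at most $-\min_tu_j(t;\sigma_j)+Ck\log L$. Together with the trace rearrangement inequality, this gives
$$f(Y'Y)\le\sum_j\big[\phi_j(\sigma_j)-d\log(\alpha_j/\sigma_j)-\sigma_j(1-t_j)\big]+Ck^2\log L.$$

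Split $Y$ into its first $k$ rows $Y_1$ and the remainder $Y_2$. Let $\kappa_1\ge\dots\ge\kappa_k$ be the eigenvalues of $Y_1'Y_1$, and put $S=\operatorname{diag}(\sigma_j)$. We have $\operatorname{tr}(Y_1'A_1Y_1)\le\sum_j\sigma_j\kappa_j$. By Lemma 3, for some $R\in\mathbb O_k$,
$$\operatorname{tr}(Y_1'A_1Y_1)-\sum_j\sigma_j(1-t_j)\le-\operatorname{tr}(RSR'Y_2'Y_2).$$

Fix a $1/L$-net of $\mathbb O_k$ in operator norm, with at most $(3L)^{k^2}$ points. Moving $R$ to the net changes the right-hand side by at most $20k$. We may thus bound the integrand of (13) by a sum over the net. For each net point, the integral over all $Y_2$ is Gaussian and equals
$$(2\pi)^{k(d-k)/2}\prod_{j\le k<m}(\sigma_j-\lambda_m)^{-1/2}.$$
The range of $Y_1$ has volume at most $2^{k^2}$. Therefore
$$2\log\mathcal Z\le\sum_j\big[\Phi_j(\sigma_j)+k\log\sigma_j\big]+Ck^2\log L,$$
which suffices because $\sigma_j\le10L$.

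*Lower bound.* Let $\delta=L^{-C_0}$, with $C_0$ a large absolute constant. Apply Gram–Schmidt to the columns of $Y$, and let $\zeta_j$ be the part of column $j$ orthogonal to the earlier columns. Restrict (13) to the set where, for every $j$:

- $\|\zeta_j\|^2\in[\beta_j,\beta_j+\delta]$;
- the other $j-1$ Gram–Schmidt coordinates of column $j$ lie in $[0,\delta]$.

On this set, the entries of $Y'Y-\operatorname{diag}(\beta_j)$ are $O(k\delta)$. Near $\operatorname{diag}(\beta_j)$, the gradient of $f$ is bounded by a fixed power of $L$. For $C_0$ large, it follows that $Y'Y\prec I$ and
$$\operatorname{tr}(Y'AY)+f(Y'Y)\ge\sum_j\zeta_j'A\zeta_j+f(\operatorname{diag}(\beta_j))-1.$$

Given the earlier columns, $\zeta_j$ ranges over a subspace of dimension $d-j+1$. By Cauchy interlacing, the compression of $A$ to this subspace has eigenvalues at least $\lambda_j,\dots,\lambda_d$. For any $s>\lambda_j$, the integral of $e^{\zeta_j'A\zeta_j/2}$ is thus at least
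$$e^{s\beta_j/2}\prod_{m\ge j}\Big(\frac{2\pi}{s-\lambda_m}\Big)^{1/2}\Pr\big(T_s\in[\beta_j,\beta_j+\delta]\big),\qquad T_s=\sum_{m\ge j}\frac{\xi_m^2}{s-\lambda_m},\tag{14}$$
where the $\xi_m$ are independent standard normal variables.

The event $\{\xi_j^2\ge1,\ \sum_m\xi_m^2\le10d\}$ has probability at least $1/5$. On this event, as $s$ runs over $[\lambda_j+1,\lambda_j+100L^2]$, the variable $T_s$ decreases from at least $1$ to at most $\beta_j$, and $|\partial_sT_s|\le T_s$. So $T_s\in[\beta_j,\beta_j+\delta]$ on a set of values of $s$ of length at least $\delta$. By Fubini's theorem, the probability in (14) is at least $\delta/(500L^2)$ for some $s=\tilde s_j\ge\lambda_j+1$.

We integrate the columns from last to first. The remaining Gram–Schmidt coordinates contribute $\delta^{k(k-1)/2}$. Since $\tilde s_j\ge1$, we obtain
$$2\log\mathcal Z\ge\sum_j\tilde\Phi_j(\tilde s_j)-Ck^2\log L,$$
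where
$$\tilde\Phi_j(s)=s+\alpha_j+d\log(\alpha_j/s)-u_j(c_j(\sigma_j);s)-\sum_{m>k}\log(1-\lambda_m/s).$$
This function is convex, and it has the same value and derivative as $\Phi_j$ at $\sigma_j$. Its minimum on $[\lambda_j,\infty)$ is therefore $\Phi_j(\sigma_j)$. ∎

**Proof of Corollary 1.** By (8) and the optimality of $q^*$, the eigenvalues of $J$ lie in $[0,1]$. Perturb the entry $(m,j)$ of $\mu_W^*$, with $m>k$. To first order, neither covariance in (1) changes, and a sweep multiplies the perturbation by
$$\lambda_m(\Sigma_Z^*\Sigma_W^*)_{jj}=\lambda_m/s_j.$$
These $k(d-k)$ numbers are thus eigenvalues of $J$, and
$$\sum_j\big[\Phi_j(s_j)-\phi_j(s_j)\big]\le-\log\det(I-J).$$
Theorem 3 completes the proof. ∎

**Proof of Corollary 2.** Put $x(\ell)=(1+\ell)(1+\gamma/\ell)$, which is increasing for $\ell\ge\sqrt\gamma$. Almost surely, $\lambda_j/n\to x(\bar\ell_j)$ for $j\le k$, and $\lambda_{k+1}/n\to x(\sqrt\gamma)$ (Baik and Silverstein, 2006). The empirical law of the $\lambda_m/n$ tends to the Marchenko–Pastur law, which satisfies
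$$\int\frac{\mathrm{MP}(\mathrm dt)}{x(\ell)-t}=\frac1{\ell+\gamma}.$$
Let $b(s)=-\gamma\int\log(1-t/s)\,\mathrm{MP}(\mathrm dt)$. Then
$$b'(x(\ell))=-\frac\gamma{(1+\ell)(\ell+\gamma)},\tag{15}$$
and integrating from $\ell=\infty$ gives $b(x(\ell))=\chi(\ell)$.

The functions $[\phi_j(ns)-\phi_j(n)]/n$ converge locally uniformly to a convex function $\bar\phi_j$. Its derivative is $1-\bar c_j(s)-\gamma/s$, where $\bar c_j(s)$ is the positive root of $sc^2-(1-\gamma)c=a_j$. The barrier term at $ns$, divided by $n$, converges to $b(s)$ locally uniformly on $s>x(\sqrt\gamma)$.

All minimizers are $O(n)$. Since $\Phi_j'\le1$, restricting to $s\ge\lambda_j+\delta n$ raises the minimum of $\Phi_j$ by at most $\delta n$. Letting $n\to\infty$ and then $\delta\to0$ in Theorem 3 gives
$$\frac{2M}n\to\sum_j\Big[\min_{s\ge x(\bar\ell_j)}(\bar\phi_j+b)(s)-\min_{s\ge x(\bar\ell_j)}\bar\phi_j(s)\Big].$$

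We have
$$(\bar\phi_j+b)'(x(\ell))=\frac\ell{\ell+\gamma}-\bar c_j(x(\ell)).$$
This has the sign of $\ell-a_j$, because $x(\ell)c^2-(1-\gamma)c=\ell$ at $c=\ell/(\ell+\gamma)$.

If $a_j\le\bar\ell_j$, both minima lie at the left endpoint, and the $j$th term equals $\chi(\bar\ell_j)$. Suppose instead that $a_j>\bar\ell_j$, and let $s^*$ minimize $\bar\phi_j$ on $[x(\bar\ell_j),\infty)$. If $s^*$ is the endpoint, then $\bar\phi_j+b$ has negative derivative there, so the term is less than $\chi(\bar\ell_j)$. Otherwise the term is at most $b(s^*)<\chi(\bar\ell_j)$.

Under the final hypothesis, $h_j\to(\bar\phi_j+b)'(x(\ell_j))>0$, while $N$ and the $k$ spectral gaps are of order $n$. So Assumption 1 holds. The limit of $y_j-h_j$ is $-b'(x(\ell_j))$, which is given by (15). ∎

## E Auxiliary lemmas

For a $p\times k$ matrix with $p\ge k$, the subscripts 1 and 2 denote its first $k$ rows and its remaining rows.

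**Lemma 1.** *The following maps are diffeomorphisms.*

*(a) The map $Y\mapsto Y(I-Y'Y)^{-1/2}$, from $\{Y'Y\prec I\}$ onto $\mathbb R^{p\times k}$. Its Jacobian is $\det(I-Y'Y)^{-(p+k+1)/2}$.*

*(b) The map $(g,G)\mapsto W$ in (4), from $\{\det g\ne0,\ H\succ0\}$ onto $\{\det W_1\ne0\}$. Its Jacobian is $|\det g|^{-(p+k)}(\det H)^{-1/2}$.*

*(c) The map $(g,G,D)\mapsto(\mu,V)$ given by*
$$\mu=\begin{pmatrix}H^{1/2}\\G\end{pmatrix}(g')^{-1},\qquad V=g^{-1}D(g')^{-1},\qquad H=I-gg'-G'G-D,$$
*from $\{\det g\ne0,\ D\succ0,\ H\succ0\}$ onto $\{\det\mu_1\ne0,\ V\succ0\}$. Its Jacobian is $|\det g|^{-(p+2k+1)}(\det H)^{-1/2}$.*

*Proof.* (a) In polar coordinates, with $B=Y'Y$, Lebesgue measure is a constant times $(\det B)^{(p-k-1)/2}\mathrm dB$ times the uniform measure on frames (Muirhead, 1982, Chapter 2). The map preserves the frame and sends $B$ to $(I-B)^{-1}-I$. The latter map has Jacobian $\det(I-B)^{-k-1}$, and it divides $\det B$ by $\det(I-B)$. This gives the formula. The inverse is $W\mapsto W(I+W'W)^{-1/2}$.

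(b) The involution $\iota(W)=\binom{W_1^{-1}}{W_2W_1^{-1}}$ of $\{\det W_1\ne0\}$ has Jacobian $|\det W_1|^{-(p+k)}$. Equation (4) says that $\iota(W)=Y(I-Y'Y)^{-1/2}$, with $Y=\binom{g'}G$. By (a),
$$\mathrm dW=|\det W_1|^{p+k}(\det H)^{-(p+k+1)/2}\,\mathrm dg\,\mathrm dG.$$
Finally, $|\det W_1|=(\det H)^{1/2}/|\det g|$.

(c) By polar decomposition, a unique $g$ satisfies $g(I+\mu'\mu+V)g'=I$ with $\mu_1g'$ symmetric positive definite. It depends smoothly on $(\mu,V)$, which gives the inverse map.

For the Jacobian, apply (b) to $\binom\mu\Xi$, where $\Xi\in\mathbb R^{(k+1)\times k}$ and $\Xi'\Xi=V$. Its coordinates are $(g,G,\Xi g')$, and $(\Xi g')'(\Xi g')=D$. For matrices with $k+1$ rows, the Gram map sends Lebesgue measure to a constant multiple of Lebesgue measure, by the polar formula above. Pushing both sides forward gives the claim. ∎

**Lemma 2.** *Let $a$ be nonincreasing, $b$ nondecreasing and $\Omega=(a_1-a_k)(b_k-b_1)$. Constants depend only on $k$, and in (c) also on $\varepsilon$.*

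*(a) We have $C^{-1}(1+\Omega)^{-k^2}\le\mathcal I(a,b)\le1$. For $k\ge2$,*
$$\mathcal E_{a,b}(R)\ge\frac12\min_{p<k}\big[(a_p-a_{p+1})(b_{p+1}-b_p)\big]\sum_{i\ne j}R_{ij}^2.$$

*(b) Suppose that the consecutive gaps of one of the two vectors are multiplied by factors in $[1-\eta,1+\eta]$, with $\eta<1$. Then $\log\mathcal I$ changes by at most $C\eta\log(2+\Omega)$.*

*(c) If $\Omega\ge\varepsilon$, and each consecutive gap of each vector is at least $\varepsilon$ times the range of that vector, then $\log\mathcal B(a,b)=O(1/\Omega)$. For $k=1$, $\mathcal B=1$.*

*Proof.* The case $k=1$ is immediate. Otherwise, the matrix $(R_{ij}^2)$ is doubly stochastic, and summation by parts gives
$$\mathcal E_{a,b}(R)=\sum_{p,q<k}(a_p-a_{p+1})(b_{q+1}-b_q)\Big[\min(p,q)-\sum_{i\le p,\,j\le q}R_{ij}^2\Big].$$
Every bracket is nonnegative.

(a) For $p=q$, the bracket equals both $\sum_{i\le p<j}R_{ij}^2$ and $\sum_{j\le p<i}R_{ij}^2$. This gives the lower bound on $\mathcal E$, and hence $\mathcal I\le1$. Also $\mathcal E\le C\Omega\|R-I\|$. Integrating over $\|R-I\|\le(1+\Omega)^{-1}$ gives the lower bound on $\mathcal I$.

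(b) The new exponent lies between $(1-\eta)\mathcal E$ and $(1+\eta)\mathcal E$. By Jensen's inequality, the new integral lies between $\mathcal I^{1+\eta}$ and $\mathcal I^{1-\eta}$. Now apply (a).

(c) This is the Laplace expansion of Anderson (1965). The functions $\mathcal E/\Omega$ form a compact smooth family. They are invariant under sign changes of the columns, and by (a) they vanish only at the $2^k$ diagonal sign matrices. For skew-symmetric $S$,
$$\mathcal E_{a,b}(e^S)=\sum_{i<j}(a_i-a_j)(b_j-b_i)S_{ij}^2+O(\Omega\|S\|^3),$$
and Haar measure is $v_k^{-1}(1+O(\|S\|^2))\prod_{i<j}\mathrm dS_{ij}$. Laplace's method gives $\mathcal B=1+O(1/\Omega)$, uniformly as $\Omega\to\infty$. For bounded $\Omega\ge\varepsilon$, the quantity $\log\mathcal B$ is bounded by compactness. ∎

**Lemma 3.** *Let $B$ and $B+T$ be symmetric $k\times k$ matrices, with eigenvalues $\kappa_1\ge\dots\ge\kappa_k$ and $\tilde\kappa_1\ge\dots\ge\tilde\kappa_k$. For every $S=\operatorname{diag}(s_j)$, there is $R\in\mathbb O_k$ such that*
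$$\operatorname{tr}(RSR'T)\le\sum_js_j(\tilde\kappa_j-\kappa_j).$$

*Proof.* Lidskii's theorem (Bhatia, 1997, Section III.4) states that $(\tilde\kappa_j-\kappa_j)_j$ is a convex combination of the permutations of the eigenvalues of $T$. Some ordering $(\theta_j)$ of these eigenvalues thus satisfies $\sum_js_j\theta_j\le\sum_js_j(\tilde\kappa_j-\kappa_j)$. Take the columns of $R$ to be the corresponding orthonormal eigenvectors. ∎
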